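\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cV{\mathcal V}
\def\fh{\mathfrak h}
\def\tr{\mathrm{tr}}
\def\free{\mathrm{free}}
\def\sp{\mathrm{sp}}
\def\eps{\varepsilon}
\def\bX{\mathbf X}
\def\bs{\mathbf s}

\begin{document}

\title[Tensor GUE with arbitrary supports]{Strong convergence for tensor GUE matrices with arbitrary supports, dimensions and repetitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study GUE matrices acting on arbitrary sets of sites of a multipartite space. The sites may have different dimensions, and one matrix may be used in several positions. We prove non-asymptotic upper bounds on the norm, and inclusions for the spectrum, in terms of an $\eps$-free semicircular family. For linear combinations of independent matrices with matrix coefficients, the relative excess of the norm is $O((L/n)^{2/3})$ when $L\le n$. Here $L$ is the logarithm of the total dimension and $n$ is the smallest dimension of a non-empty overlap. This order cannot be improved in general. Weaker rates are obtained when matrices are repeated. For a fixed interaction pattern, we show that strong convergence to the $\eps$-free family holds in probability if and only if the dimensions of all overlaps, and of the legs on which two positions of one matrix differ, diverge. In particular, it holds for a translation-invariant chain of fixed length built from a single GUE matrix.
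\end{abstract}

\maketitle

\section{Introduction and statement of main result}

\subsection{Motivating considerations}

Independent GUE matrices are asymptotically free by a theorem of Voiculescu \cite{Voi}. Haagerup and Thorbj{\o}rnsen \cite{HT} showed that the convergence is strong, that is, the norms of polynomials converge as well. In a quantum many-body system, each random interaction acts on a few tensor factors only. The basic example, considered in \cite{ML}, is
\begin{align}\label{eq-chain}
 \sum_{i=1}^k I_N^{\otimes(i-1)}\otimes G\otimes I_N^{\otimes(k-i)},
\end{align}
with $G$ a GUE matrix on $\bC^N\otimes\bC^N$. Some summands commute and others overlap. When the summands use independent copies of $G$, the limiting moments are described by $\eps$-freeness \cite{CC}.

Collins and Yuan \cite{CY} used the intrinsic freeness inequalities of \cite{BBvH} to locate the spectrum of such models. They assume that the matrices are independent and that each acts on more than half of the sites. They asked whether one can treat (1) more general dimensions, (2) a single matrix acting on different legs, and (3) commuting summands. A question related to (2) is raised by Nechita and Park \cite{NP}.

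Chen, Garza-Vargas and van Handel \cite[Theorem 9.8]{CGvH} then proved strong convergence for every fixed interaction pattern, for independent matrices and sites of equal dimension $N$. This settled (3). Caspers and Chen \cite{CaCh} made that argument quantitative, with matrix coefficients of dimension up to $N^{2m}$, where $m$ is the number of sites. In another direction, Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} sharpened the norm bound of \cite{BBvH}, which compares a Gaussian matrix with a free model.

In this paper we prove an inequality of the type of \cite[Theorem 1]{CY} for all supports and all local dimensions, with repetitions allowed. Its constant is universal, and its error is smaller than that of \cite{CY} in the setting considered there. We also characterize strong convergence for a fixed pattern. This answers (1) and (2).

The proof uses several known ideas. As in \cite{BKNPW}, we regard a Gaussian matrix as an operator on the low levels of the symmetric Fock space. Approximate Toeplitz relations were used to prove strong convergence in \cite{CaCh}. We compare our operator with the limit through Popescu's Poisson kernel \cite{Pop}, in the form given by Li \cite{Li1,Li2} for right-angled Artin monoids. This kernel is available when a certain defect operator is positive. Our main new step is to prove this positivity for tensor GUE matrices, with an explicit loss governed by the overlaps. We do so by showing that the inverse series converges, an argument familiar from the hard-core lattice gas \cite{SS}.

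\subsection{Statement of the results and organization}

Consider $m$ sites of dimensions $N_1,\dots,N_m$. For $S\subseteq[m]=\{1,\dots,m\}$ we write $N_S=\prod_{a\in S}N_a$, and we set $\cN=N_{[m]}$. Let $(G_\gamma)$ be finitely many independent GUE matrices, normalized by $\bE G_\gamma^2=I$. Each $G_\gamma$ acts on a tensor product $\cV_\gamma$, whose factors we call its \emph{legs}.

For $1\le i\le k$, choose an index $\gamma(i)$ and a non-empty tuple $J_i=(J_i(1),J_i(2),\dots)$ of distinct sites, one for each leg of $G_{\gamma(i)}$, such that the $l$-th leg has dimension $N_{J_i(l)}$. We also regard $J_i$ as a set, the \emph{support}. Let
\begin{align*}
 X_i=G_{\gamma(i)}\,\tilde\otimes_{J_i}\,I
\end{align*}
be the matrix that acts as $G_{\gamma(i)}$, with the $l$-th leg on the site $J_i(l)$, and as the identity on the other sites. The only standing assumption is that the pairs $(\gamma(i),J_i)$ are distinct, with $J_i$ read as a tuple.

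Set $\eps_{ij}=1$ if $J_i\cap J_j=\emptyset$, and $\eps_{ij}=0$ otherwise. Let $\bs=(s_1,\dots,s_k)$ be the $\eps$-free semicircular family, recalled in Section \ref{sec:free}. It is a free family when the supports intersect pairwise. For deterministic self-adjoint $d\times d$ matrices $B_i$, define
\begin{align*}
 X=\sum_{i=1}^kB_i\otimes X_i,\qquad X_\eps=\sum_{i=1}^kB_i\otimes s_i .
\end{align*}

Our bounds involve the following parameters.
\begin{itemize}
\item $D=\min_iN_{J_i}$ is the smallest size of a GUE matrix in use.
\item $n$ is the smallest of the \emph{overlap dimensions} $N_{J_i\cap J_j}$, for $J_i\cap J_j\ne\emptyset$ (including $i=j$), and the \emph{displacement dimensions}
\begin{align*}
 N_{i,j}=\prod_{l:\,J_i(l)\ne J_j(l)}N_{J_i(l)},\qquad i\ne j,\ \gamma(i)=\gamma(j).
\end{align*}
\item $\rho$ is the largest number of times that one matrix is used. We put $\beta=1$ if $\rho=1$ (the independent case), and $\beta=1/2$ otherwise.
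\end{itemize}
For $t\ge0$, let $L=1+\ln(d\cN)+t^2$ and
\begin{align}\label{def-delta}
 \delta=\min\left\{\varphi\Big(\frac{\rho L}{n^\beta}\Big),\ \frac{\rho k}{n^\beta}+\varphi\Big(\frac{\rho L}{D^\beta}\Big)\right\},\qquad\varphi(x)=x^{2/3}+x .
\end{align}

\begin{theorem}\label{Thm-1}
There is a universal constant $C$ such that, for every $t\ge0$, the following holds with probability at least $1-e^{-t^2}$:
\begin{align}
 \|X\|&\le(1+C\delta)^{1/2}\,\|X_\eps\|,\label{ineq-norm}\\
 \sp(X)&\subseteq\sp(X_\eps)+C\delta^{1/2}\,\|X_\eps\|\,[-1,1],\label{ineq-spectrum}
\end{align}
and every eigenvalue $\lambda$ of $X$ in a bounded component $(\lambda_-,\lambda_+)$ of $\bR\setminus\sp(X_\eps)$ satisfies
\begin{align}\label{ineq-gap}
 (\lambda-\lambda_-)(\lambda_+-\lambda)\le C\delta\,\|X_\eps\|^2 .
\end{align}
\end{theorem}

In the independent case, the first term in \eqref{def-delta} does not involve $k$. Together with $\|\sum_iB_i\otimes s_i\|\le2\|\sum_iB_i^2\|^{1/2}$ for a free family, this gives the following.

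\begin{corollary}\label{Coro-1}
Suppose that all sites have dimension $N$, that $\rho=1$, and that $|J_i\cap J_j|\ge\omega\ge1$ for all $i,j$. Write $X_\free=X_\eps$, $\Gamma=\|\sum_iB_i^2\|$ and $x=L/N^\omega$. With probability at least $1-e^{-t^2}$,
\begin{align*}
 \|X\|&\le\|X_\free\|+C\,\Gamma^{1/2}\min\{x^{2/3},x^{1/2}\},\\
 \sp(X)&\subseteq\sp(X_\free)+C\,\Gamma^{1/2}\max\{x^{1/3},x^{1/2}\}\,[-1,1].
\end{align*}
\end{corollary}

The hypothesis of \cite{CY} is $\alpha=\min_i(2|J_i|-m)>0$, and then we may take $\omega=\alpha$. The error in \cite[Theorem 1]{CY} is
\begin{align*}
 CN^{-\alpha/4}\Gamma^{1/4}\Theta^{1/4}\big(\ln^{3/4}(dN^m)+t\big),\qquad\Theta=\sum_i\mathrm{Tr}\,B_i^2\ge\Gamma .
\end{align*}
Both errors in Corollary \ref{Coro-1} are at most $CN^{-\alpha/3}\Gamma^{1/2}L^{1/2}$, so the corollary contains that theorem. In the same setting, \cite[Theorem 1.6]{BKNPW} bounds the relative excess of $\bE\|X\|$ by a multiple of $(N^{-\alpha}\Theta\Gamma^{-1}\ln(dN^m))^{1/3}$, when this quantity is at most one. Corollary \ref{Coro-1} doubles the exponent and removes the factor $\Theta/\Gamma$.

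\begin{remark}
The order $(L/n)^{2/3}$ in \eqref{ineq-norm} cannot be improved in general. Take one site of dimension $N$, let $N\le k=d\le e^N$, and let $B_i$ be the diagonal matrix units. Then $\|X_\eps\|=2$, and $\|X\|$ is the largest of $d$ independent GUE norms. By \cite{LR}, each of them exceeds $2+\epsilon$ with probability at least $C^{-1}\exp(-CN\epsilon^{3/2})$ for small $\epsilon>0$. Hence $\|X\|\ge2+c(\ln d/N)^{2/3}$ with probability tending to one. We make no optimality claim for \eqref{ineq-spectrum}, or for $\rho>1$.
\end{remark}

For the chain \eqref{eq-chain} we have $\rho=k$, $n=N$ and $D=N^2$. Choosing $t^2=2\ln N$ gives $\delta\le k^2N^{-1/2}+\varphi(Ck^2N^{-1}\ln N)$, and we obtain the next corollary.

\begin{corollary}\label{Coro-2}
Let $X_1,\dots,X_k$ be the summands of \eqref{eq-chain}, with $2\le k\le N^{1/4}$. With probability at least $1-N^{-2}$,
\begin{align*}
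 \Big\|\sum_{i=1}^kX_i\Big\|\le\big(1+Ck^2N^{-1/2}\big)\Big\|\sum_{i=1}^ks_i\Big\| .
\end{align*}
\end{corollary}

We turn to polynomials. Write $\bX=(X_1,\dots,X_k)$. For a non-commutative polynomial $P=\sum_wA_w\otimes x_w$, where the $x_w$ are the monomials and the $A_w$ are $d\times d$ matrices, put $|P|=\sum_w\|A_w\|$.

\begin{theorem}\label{Thm-2}
Let $P$ have degree at most $q$, and let $t\ge0$ be such that $\delta\le1$. With probability at least $1-e^{-t^2}$,
\begin{align*}
 \|P(\bX)\|\le\|P(\bs)\|+C_q|P|\,\delta,
\end{align*}
where $C_q$ depends only on $q$.
\end{theorem}

For a fixed pattern with $n\to\infty$, this upper bound is asymptotically sharp as soon as $\ln(d\cN)=o(D^\beta)$ and $|P|$ is bounded, in the sense that the error tends to zero. For a fixed polynomial, the condition on $\cN$ can be removed altogether. Below, $\tr$ is the normalized trace and $\tau$ is the trace of the $\eps$-free family.

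\begin{theorem}\label{Thm-3}
Fix $m$, $k$ and the pairs $(\gamma(i),J_i)$, and let the dimensions $N_a$ depend in an arbitrary way on a parameter $N\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $n\to\infty$.
\item[(ii)] $\bE\,\tr P(\bX)\to\tau(P(\bs))$ for every scalar polynomial $P$.
\item[(iii)] For every fixed polynomial $P$ with matrix coefficients, we have in probability
\begin{align*}
 \tr P(\bX)\to(\tr\otimes\tau)P(\bs)\quad\text{and}\quad\|P(\bX)\|\to\|P(\bs)\| .
\end{align*}
\end{enumerate}
If these hold and $D/\ln N\to\infty$, the convergence in (iii) is almost sure. When $\rho=1$, the number $m$ and the supports may also depend on $N$, provided that $k$ and $(\eps_{ij})$ are fixed.
\end{theorem}

Thus, for fixed $k$, the summands of \eqref{eq-chain} converge strongly, almost surely. For a fixed number of independent matrices on qubits, it is enough that the number of sites in each non-empty overlap diverges, however slowly.

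Section \ref{sec:preliminary} collects the preliminaries. Theorems \ref{Thm-1}, \ref{Thm-2} and \ref{Thm-3} are proved in Sections \ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}, and Section \ref{sec:open} lists some remaining questions.

\section{Preliminaries}\label{sec:preliminary}

\subsection{Tensor products and Gaussian Fock space}\label{sec:fock}

Write $G_\gamma=(\dim\cV_\gamma)^{-1/2}\sum_{y,z}g^\gamma_{yz}E_{yz}$, where the $E_{yz}$ are matrix units. The Gaussian variables $g^\gamma_{yz}$ are orthonormal in $L^2$ and satisfy $\overline{g^\gamma_{yz}}=g^\gamma_{zy}$. We identify their complex span $\fh$ with $\bigoplus_\gamma\cV_\gamma\otimes\cV_\gamma$ through $g^\gamma_{yz}\mapsto e_y\otimes e_z$.

Let $\cH=\bC^d\otimes\bigotimes_a\bC^{N_a}$. Let $\cK_\nu$ be the subspace of $\cH\otimes\fh^{\otimes\nu}$ consisting of the vectors that are symmetric in the $\nu$ copies of $\fh$. We call these copies \emph{particles}. The Wiener--It\^o decomposition \cite{Janson} identifies $\cK_{\le p}=\bigoplus_{\nu\le p}\cK_\nu$ with the $\cH$-valued polynomials of degree at most $p$ in the Gaussian variables, with inner product $\bE\langle\cdot,\cdot\rangle$. Multiplication by $g\in\fh$ becomes $a^\dagger(g)+a^\dagger(\bar g)^*$. Here the creation operators $a^\dagger(g)\psi=\sqrt{\nu+1}\,\mathrm{Sym}(\psi\otimes g)$, $\psi\in\cK_\nu$, commute with each other. Therefore $X_i=T_i+T_i^*$, where
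\begin{align*}
 T_i=N_{J_i}^{-1/2}\sum_{y,z}(E_{yz}\,\tilde\otimes_{J_i}I)\otimes a^\dagger(g^{\gamma(i)}_{yz}),
\end{align*}
and $T_iT_j=T_jT_i$ whenever $\eps_{ij}=1$. We suppress identity factors throughout.

Define $V_i:\cH\to\cH\otimes\fh$ by
\begin{align*}
 V_i\xi=N_{J_i}^{-1/2}\sum_{y,z}(E_{yz}\,\tilde\otimes_{J_i}I)\xi\otimes g^{\gamma(i)}_{yz}.
\end{align*}
This is an isometry which acts only on the sites in $J_i$. It moves their content to the second copy of $\cV_{\gamma(i)}$, and leaves them maximally entangled with the first copy. Let $V_i^{(u)}$ be the same map with the new particle placed in position $u$. For $\psi\in\cK_\nu$,
\begin{align}\label{eq-TV}
 T_i\psi=(\nu+1)^{-1/2}\sum_{u=1}^{\nu+1}V_i^{(u)}\psi,\qquad T_i^*\psi=\sqrt\nu\,V_i^{(u)*}\psi\quad(1\le u\le\nu).
\end{align}

On $\cH\otimes\fh^{\otimes\nu}$, a \emph{letter} is a pair $x=(u,i)\in[\nu]\times[k]$, and $\Pi_x=V_i^{(u)}V_i^{(u)*}$ is the associated projection. Two distinct letters $(u,i)$ and $(u',j)$ \emph{conflict} if $u=u'$ or $J_i\cap J_j\ne\emptyset$. The projections of distinct non-conflicting letters commute, since they act on different tensor factors.

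\subsection{Epsilon-free semicircular families}\label{sec:free}

A \emph{trace monoid} is the quotient of a finitely generated free monoid by commutation relations between certain pairs of distinct generators. It is cancellative. A \emph{clique} is a possibly empty set of pairwise commuting generators, and we identify it with their product. The Cartier--Foata identity \cite{CF} states that, as formal series over the monoid,
\begin{align}\label{eq-CF}
 \Big(\sum_{I\text{ clique}}(-1)^{|I|}I\Big)\Big(\sum_ww\Big)=\Big(\sum_ww\Big)\Big(\sum_{I\text{ clique}}(-1)^{|I|}I\Big)=1 .
\end{align}

Let $\cM$ be the trace monoid on $[k]$ in which $i$ and $j$ commute when $\eps_{ij}=1$. On $\ell^2(\cM)$, define isometries $\ell_i$ by $\ell_ie_w=e_{iw}$. They satisfy
\begin{align}\label{eq-toeplitz}
 \ell_i^*\ell_j=\mathbf 1_{i=j}+\eps_{ij}\ell_j\ell_i^* .
\end{align}
The $\eps$-free semicircular family is $s_i=\ell_i+\ell_i^*$, with the state $\tau=\langle e_\emptyset,\cdot\,e_\emptyset\rangle$; see for instance \cite[Section 3]{CaCh}. We write $\ell_w$ and $T_w$ for the products along $w\in\cM$.

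We have $\|s_i\|\le2$. Applying $X_\eps$ to $\bC^d\otimes e_\emptyset$ shows that $\|\sum_iB_i^2\|\le\|X_\eps\|^2$. Conjugating by $e_w\mapsto(-1)^{|w|}e_w$ shows that $\sp(X_\eps)$ is symmetric about $0$.

The next lemma is a Haagerup-type inequality, proved by the usual Wick product argument (compare \cite{Boz}). We write $\|Z\|_{2j}=((\tr\otimes\tau)(Z^*Z)^j)^{1/2j}$.

\begin{lemma}\label{lem-haagerup}
Let $\kappa$ be the number of distinct sets among $J_1,\dots,J_k$. If $P$ is self-adjoint of degree at most $q$, with $d\times d$ coefficients, then for every $j\ge1$,
\begin{align*}
 \|P(\bs)\|\le\big(\sqrt d\,(qj+1)^{2\kappa}\big)^{1/j}\,\|P(\bs)\|_{2j}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\bar v$ be the reversal of $v\in\cM$, and put $U_w=\sum_{vv'=w}\ell_v\ell_{\bar v'}^*$. Write $v\perp i$ if $\eps_{ij}=1$ for every generator $j$ occurring in $v$. By \eqref{eq-toeplitz}, the operator $\ell_i^*\ell_v$ equals $\ell_{v_1}$ if $v=iv_1$, equals $\ell_v\ell_i^*$ if $v\perp i$, and vanishes otherwise. In a factorization $iw=vv'$, either $v=iv_1$ and $w=v_1v'$, or $v\perp i$, $v'=iv_1'$ and $w=vv_1'$. It follows that $s_iU_w=U_{iw}+U_{w'}$ if $w=iw'$, and that $s_iU_w=U_{iw}$ if there is no such $w'$.

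Hence a scalar polynomial $Z$ of degree at most $h$ in $\bs$ has the form $\sum_{|w|\le h}z_wU_w$. Since $U_we_\emptyset=e_w$, we have $\|Z\|_2^2=\sum_w|z_w|^2$.

The \emph{type} of $v$ records how many of its generators have each given support. Generators with the same support are never interchanged by the relations. So an element of $\cM$ has at most one left divisor of a given type, formed by the earliest generators of each support. Consequently, the isometries $\ell_v$ of a fixed type have orthogonal ranges, and $(v,v')\mapsto vv'$ is injective when the type of $v$ is fixed.

Thus the part of $\sum_{v,v'}z_{vv'}\ell_v\ell_{\bar v'}^*$ in which both types are fixed has norm at most $(\sum_w|z_w|^2)^{1/2}$. Summing over types gives $\|Z\|\le(h+1)^{2\kappa}\|Z\|_2$. For a $d\times d$ matrix of polynomials, applying this to each entry costs a further factor $\sqrt d$. Now take $Z=P(\bs)^j$.
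\end{proof}

\subsection{Estimates on spectrum and operator norm}

The following lemma is the classical Chebyshev polynomial form of the moment method.

\begin{lemma}\label{lem-cheb}
Let $Y$ be a self-adjoint random matrix on $\cH$ whose entries are polynomials of degree at most $q$ in the Gaussian variables. Suppose that $R>0$ and $|\langle\psi,Y\psi\rangle|\le R\|\psi\|^2$ for all $\psi\in\cK_{\le qj}$. Then $\bE\,\tr Y^{2j}\le R^{2j}$, and for $\theta\ge0$,
\begin{align*}
 \bP\big(\|Y\|>R\cosh\theta\big)\le4d\cN e^{-2j\theta}.
\end{align*}
\end{lemma}

\begin{proof}
The compression $Y_0$ of $Y$ to $\cK_{\le qj}$ has norm at most $R$. If $f$ is a real polynomial of degree at most $j$ and $\xi\in\cK_0=\cH$, then $f(Y)\xi=f(Y_0)\xi$. Averaging over an orthonormal basis of $\cH$ gives $\bE\,\tr f(Y)^2\le\sup_{[-R,R]}f^2$. The first claim follows with $f(\lambda)=\lambda^j$. For the second, let $f(R\,\cdot)$ be the $j$-th Chebyshev polynomial. If $\|Y\|>R\cosh\theta$, then $\tr f(Y)^2\ge\cosh^2(j\theta)/(d\cN)$, and Markov's inequality applies.
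\end{proof}

\section{Proof of Theorem \ref{Thm-1}}\label{sec:proof1}

The proof has four steps. For an integer $\nu\ge1$, put
\begin{align}\label{def-eta}
 \eta_\nu=\rho\min\left\{\frac\nu{n^\beta},\ \frac k{n^\beta}+\frac\nu{D^\beta}\right\}.
\end{align}
This is increasing in $\nu$, and $\eta_{h\nu}\le h\eta_\nu$ for $h\ge1$.

\medskip
{\bf Step 1.} We estimate products of the projections $\Pi_x$. A word $x_1\cdots x_h$ in the letters is \emph{reduced} if, between any two occurrences of the same letter, there is a letter that conflicts with it.

\begin{lemma}\label{lem-words}
For each $\nu\ge1$ there is a finite constant $C_0$, which may depend on $\nu$ and on the model but not on $h$, such that on $\cH\otimes\fh^{\otimes\nu}$,
\begin{align*}
 \sum_{x_1\cdots x_h\text{ reduced}}\|\Pi_{x_1}\cdots\Pi_{x_h}\|\le C_0\,\eta_\nu^h\qquad(h\ge1).
\end{align*}
\end{lemma}

\begin{proof}
The space is a finite direct sum of invariant sectors, in each of which every particle $u$ lies in a prescribed summand $\cV_{\gamma_u}\otimes\cV_{\gamma_u}$. It suffices to treat one sector. There $\Pi_{(u,i)}=0$ unless $\gamma(i)=\gamma_u$. We keep only the remaining letters, of which there are at most $\rho$ for each $u$.

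A \emph{wire} is either a site or a leg $(u,l)$ of the first copy of $\cV_{\gamma_u}$. The \emph{arcs} of the letter $(u,i)$ are the disjoint pairs of wires $\{J_i(l),(u,l)\}$. Both wires of an arc $\mathsf a$ have the same dimension $N_{\mathsf a}$. By Section \ref{sec:fock}, $\Pi_{(u,i)}$ is the product over its arcs of the projections
\begin{align}\label{eq-arc}
 p_{\mathsf a}=N_{\mathsf a}^{-1}\sum_{y,z=1}^{N_{\mathsf a}}(e_y\otimes e_y)(e_z\otimes e_z)^* .
\end{align}

In a word $x_1\cdots x_h$, call an arc of $x_b$ \emph{old} if it is an arc of some $x_{b'}$ with $b'<b$, and no letter strictly between them touches either of its wires. Otherwise call it \emph{new}. Let $\omega_b$ be the product of the dimensions of the new arcs of $x_b$. It depends only on $x_1,\dots,x_b$. We claim that
\begin{align}\label{ineq-product}
 \|\Pi_{x_1}\cdots\Pi_{x_h}\|\le C_1\prod_{b=1}^h\omega_b^{-\beta},
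\end{align}
with $C_1$ independent of the word.

Suppose first that $\rho=1$. Each leg can then be paired with only one site, so the product is a tensor product over the sites. Two different arcs at the site $a$ satisfy $p_{\mathsf a}p_{\mathsf a'}p_{\mathsf a}=N_a^{-2}p_{\mathsf a}$, and hence $\|p_{\mathsf a}p_{\mathsf a'}\|=N_a^{-1}$. The norm of a product of projections is at most the product of the norms of consecutive pairs. So each new arc at $a$, except the first, contributes a factor $N_a^{-1}$. This proves \eqref{ineq-product} with $C_1=\cN$.

In the general case, we expand a matrix entry of the product using \eqref{eq-arc}. Each occurrence of an arc has a left index $y$ and a right index $z$. Along each wire, the right index of an arc must equal the left index of the next arc on that wire. The first and last indices on a wire are prescribed by the entry. Every index is subject to exactly two such constraints, so the constraints group the indices into paths and cycles. Summation contributes at most $1$ for a path, and the common dimension $N_*$ of its wires for a cycle.

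Assign the factor $N_{\mathsf a}^{-1}$ of each arc to its left index. A path with $f$ left indices then contributes at most $N_*^{-f}$. A cycle with $f$ left indices contributes $N_*^{1-f}$, which is at most $N_*^{-f/2}$ if $f\ge2$. The cycles with $f=1$ contribute $1$, and their left indices are exactly those of the old arcs. So every entry has modulus at most $\prod_b\omega_b^{-1/2}$. This proves \eqref{ineq-product} with $C_1$ equal to the dimension of the sector.

Now let the word be reduced, and let $x_b=(u,i)$. We show that $\omega_b\ge n$. If no earlier letter equals $x_b$ or conflicts with it, then all arcs of $x_b$ are new, and $\omega_b=N_{J_i}\ge n$. Otherwise, let $(u',j)$ be the last earlier letter that does. It differs from $x_b$, because the word is reduced, and no letter between the two touches a wire of $x_b$. If $u'\ne u$, the arcs of $x_b$ at the sites of $J_i\cap J_j$ are new, so $\omega_b\ge N_{J_i\cap J_j}\ge n$. If $u'=u$, then $j\ne i$ and $\gamma(j)=\gamma(i)$. In this case the arcs with $J_i(l)\ne J_j(l)$ are new, so $\omega_b\ge N_{i,j}\ge n$.

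Finally, suppose that $x_b$ has an old arc, coming from $x_{b'}=(u,j)$. Then $x_{b'}$ is the last letter before $x_b$ whose second coordinate is $j$, since a later one would touch the site of that arc. Given $x_1,\dots,x_{b-1}$, this leaves at most $k$ possible values of $u$. For all other values, $\omega_b=N_{J_i}\ge D$.

We have shown that, given $x_1,\dots,x_{b-1}$, the sum of $\omega_b^{-\beta}$ over the letters $x_b$ that keep the word reduced is at most $\eta_\nu$. Summing \eqref{ineq-product} successively over $x_h,\dots,x_1$ completes the proof.
\end{proof}

{\bf Step 2.} We deduce two properties of the operators $T_i$. Fix $p\ge1$, and set
\begin{align*}
 \eta=\eta_p,\qquad r=(1+\eta)^{-1/2},\qquad\Delta=\sum_{I\text{ clique of }\cM}(-r^2)^{|I|}\,T_IT_I^* .
\end{align*}
The operator $\Delta$ preserves each $\cK_\nu$ and is the identity on $\cK_0$.

\begin{lemma}\label{lem-positive}
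We have $\Delta\ge0$ on $\cK_{\le p}$.
\end{lemma}

\begin{proof}
Let $1\le\nu\le p$ and $\psi\in\cK_\nu$. By \eqref{eq-TV}, the symmetry of $\psi$, and the disjointness of the supports in a clique $I$,
\begin{align*}
 \|T_I^*\psi\|^2=\sum_{u:I\to[\nu]\text{ injective}}\Big\langle\psi,\prod_{i\in I}\Pi_{(u(i),i)}\,\psi\Big\rangle .
\end{align*}
Let $\cM_\nu$ be the trace monoid on the letters in which non-conflicting letters commute. The identity above shows that $\Delta$ is the compression to $\cK_\nu$ of $F(r^2)$, where
\begin{align*}
 F(z)=\sum_{S\text{ clique of }\cM_\nu}(-z)^{|S|}\,\Pi_S .
\end{align*}

Every element of $\cM_\nu$ can be written as $x_1^{f_1}\cdots x_h^{f_h}$ with all $f_b\ge1$. If $h$ is minimal, the word $x_1\cdots x_h$ is reduced, since otherwise two of the powers could be merged. As the $\Pi_x$ are projections, Lemma \ref{lem-words} gives, for $0\le z<r^2$,
\begin{align*}
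 \sum_{w\in\cM_\nu}z^{|w|}\|\Pi_w\|\le1+C_0\sum_{h\ge1}\Big(\frac{z\eta}{1-z}\Big)^h<\infty .
\end{align*}
By \eqref{eq-CF}, the series $\sum_wz^{|w|}\Pi_w$ is an inverse of $F(z)$. Thus the self-adjoint matrix $F(z)$ is invertible on $[0,r^2)$, and $F(0)$ is the identity. By continuity of the eigenvalues, $F(r^2)\ge0$.
\end{proof}

\begin{lemma}\label{lem-relation}
For $\psi_1,\dots,\psi_k\in\cK_{\le p-1}$,
\begin{align*}
 \bigg|\,\Big\|\sum_iT_i\psi_i\Big\|^2-\sum_i\|\psi_i\|^2-\sum_{i,j}\eps_{ij}\langle T_j^*\psi_i,T_i^*\psi_j\rangle\bigg|\le\eta\sum_i\|\psi_i\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Different levels do not interact, so we may assume that all $\psi_i$ lie in one $\cK_\nu$, with $\nu<p$. For a letter $x=(u,i)\in[\nu+1]\times[k]$, put $\zeta_x=(\nu+1)^{-1/2}V_i^{(u)}\psi_i$. Then $\Pi_x\zeta_x=\zeta_x$, $\sum_x\zeta_x=\sum_iT_i\psi_i$, and $\sum_x\|\zeta_x\|^2=\sum_i\|\psi_i\|^2$.

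If $x=(u,i)$ and $x'=(u',j)$ are distinct and do not conflict, then $V_i^{(u)}$ and $V_j^{(u')}$ act on different factors. By \eqref{eq-TV},
\begin{align*}
 \langle\zeta_x,\zeta_{x'}\rangle=\frac{\langle V_j^{(u')*}\psi_i,V_i^{(u)*}\psi_j\rangle}{\nu+1}=\frac{\langle T_j^*\psi_i,T_i^*\psi_j\rangle}{\nu(\nu+1)} .
\end{align*}
There are $\nu(\nu+1)$ choices of $u\ne u'$. So the expression to be bounded is the sum of $\langle\zeta_x,\zeta_{x'}\rangle$ over conflicting pairs. This equals $\langle\zeta,A\zeta\rangle$, where $A$ is the self-adjoint block matrix with $A_{xx'}=\Pi_x\Pi_{x'}$ for conflicting $x,x'$, and zero blocks elsewhere.

The blocks of $A^h$ are sums of products $\Pi_{x_0}\cdots\Pi_{x_h}$ in which consecutive letters conflict. Such words are reduced. Lemma \ref{lem-words} gives $\|A\|^h\le C_0\eta^{h+1}$ for all $h$, and hence $\|A\|\le\eta$.
\end{proof}

{\bf Step 3.} We construct an approximate intertwiner. By Lemma \ref{lem-positive}, we can define the Poisson kernel $W:\cK_{\le p}\to\ell^2(\cM)\otimes\cK_{\le p}$ by the finite sum
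\begin{align*}
 W\psi=\sum_{w\in\cM}r^{|w|}\,e_w\otimes\Delta^{1/2}T_w^*\psi .
\end{align*}
It commutes with the matrices acting on $\bC^d$, and $W\xi=e_\emptyset\otimes\xi$ for $\xi\in\cK_0$.

\begin{lemma}\label{lem-W}
The map $W$ is an isometry. For $\psi\in\cK_{\le p-1}$, we have
\begin{align}\label{eq-intertwine}
 s_iW\psi=rWX_i\psi+R_i\psi,
\end{align}
where the linear maps $R_i$ satisfy $W^*R_i=0$ and $\|\sum_iR_i\psi_i\|^2\le2\eta\sum_i\|\psi_i\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq-CF},
\begin{align*}
 W^*W=\sum_{w,I}(-1)^{|I|}r^{2|wI|}\,T_{wI}T_{wI}^*=1 .
\end{align*}
Since $T_{iw}^*=T_w^*T_i^*$, we have $\ell_i^*W=rWT_i^*$. Taking adjoints gives $W^*\ell_iW=rT_i$ on $\cK_{\le p-1}$. Therefore \eqref{eq-intertwine} holds with $R_i=\ell_iW-rWT_i=(1-WW^*)\ell_iW$. By orthogonality and \eqref{eq-toeplitz},
\begin{align*}
 \Big\|\sum_iR_i\psi_i\Big\|^2&=\Big\|\sum_i\ell_iW\psi_i\Big\|^2-r^2\Big\|\sum_iT_i\psi_i\Big\|^2\\
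 &=\sum_i\|\psi_i\|^2+r^2\sum_{i,j}\eps_{ij}\langle T_j^*\psi_i,T_i^*\psi_j\rangle-r^2\Big\|\sum_iT_i\psi_i\Big\|^2 .
\end{align*}
By Lemma \ref{lem-relation}, this is at most $(1-r^2+r^2\eta)\sum_i\|\psi_i\|^2$. Finally, $1-r^2+r^2\eta=2r^2\eta\le2\eta$.
\end{proof}

{\bf Step 4.} We choose $p$ and conclude. Let $x$ be the argument of $\varphi$ in the term that attains the minimum in \eqref{def-delta}. Put $j=\lceil L\max\{1,x^{-1/3}\}\rceil$ and $\theta=2L/j$. Then
\begin{align}\label{eq-choice}
 \eta_j\le2\delta,\qquad\theta\le2,\qquad\cosh\theta\le1+\theta^2\le1+4\min\{1,\delta\}.
\end{align}
We take $p=2j+1$, so that $\eta\le6\delta$. If $X_\eps=0$, then all $B_i$ vanish, so we may assume that $\|X_\eps\|=1$. In particular, $\pm1\in\sp(X_\eps)$ and $\sum_iB_i^2\le I$.

Let $\psi\in\cK_{\le2j}$ be a unit vector. By Lemma \ref{lem-W}, $X_\eps W\psi=rWX\psi+\psi'$, where $\psi'=\sum_iR_iB_i\psi$ is orthogonal to the range of $W$ and $\|\psi'\|^2\le2\eta$. Hence
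\begin{align*}
 \langle W\psi,X_\eps W\psi\rangle=r\langle\psi,X\psi\rangle,\qquad\|X_\eps W\psi\|^2=r^2\|X\psi\|^2+\|\psi'\|^2 .
\end{align*}
It follows that $\|X\psi\|\le(1+\eta)^{1/2}$, and that
\begin{align}\label{ineq-two}
 \big|\langle\psi,X\psi\rangle-\langle W\psi,X_\eps W\psi\rangle\big|\le\frac\eta2,\qquad\big|\|X\psi\|^2-\|X_\eps W\psi\|^2\big|\le2\eta .
\end{align}
By Lemma \ref{lem-cheb}, we have $\|X\|\le(1+\eta)^{1/2}\cosh\theta$ outside an event of probability at most $4d\cN e^{-4L}$. In view of \eqref{eq-choice}, this gives \eqref{ineq-norm}.

Next, let $(\lambda_-,\lambda_+)\subseteq[-1,1]$ be a gap of $\sp(X_\eps)$, and put
\begin{align*}
 Q(\lambda)=1+\tfrac12(\lambda-\lambda_-)(\lambda_+-\lambda).
\end{align*}
Then $|Q|\le1$ on $\sp(X_\eps)$, so \eqref{ineq-two} gives $|\langle\psi,Q(X)\psi\rangle|\le1+2\eta$. By Lemma \ref{lem-cheb} with $q=2$, we have
\begin{align*}
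 \|Q(X)\|\le(1+2\eta)\cosh\theta\le1+C\delta
\end{align*}
outside an event of probability at most $4d\cN e^{-4L}$. This gives \eqref{ineq-gap} for the chosen gap.

For gaps shorter than $\delta^{1/2}$, the inequality \eqref{ineq-gap} is automatic. Since $\delta\ge\cN^{-2/3}$, there are at most $2\cN$ other gaps. The total exceptional probability is therefore at most $12d\cN^2e^{-4L}\le e^{-t^2}$. Finally, \eqref{ineq-spectrum} follows from \eqref{ineq-norm} for eigenvalues outside $[-1,1]$, and from \eqref{ineq-gap} for the others. \qed

\section{Proof of Theorem \ref{Thm-2}}\label{sec:proof2}

The remainders $R_i$ are of order $\eta^{1/2}$, but they enter quadratic forms only at second order.

\begin{lemma}\label{lem-poly}
Let $P$ have degree at most $q$, with $q\ge1$. Then
\begin{align}\label{ineq-trace}
 \big|\bE\,\tr P(\bX)-(\tr\otimes\tau)P(\bs)\big|\le(4+4\eta_q)^q\,|P|\,\eta_q .
\end{align}
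If $P$ is self-adjoint, $j\ge1$ and $\eta=\eta_{q(j+1)}$, then $Y=P(\bX)$ satisfies the quadratic form bound in Lemma \ref{lem-cheb} with
\begin{align}\label{eq-R}
 R=\|P(\bs)\|+(4+4\eta)^q\,|P|\,\eta .
\end{align}
\end{lemma}

\begin{proof}
Let $p\ge q$, and let $\eta,r,W$ be as in Section \ref{sec:proof1}. Put $\tilde X_i=rX_i$. On $\cK_{\le p-1}$, Lemma \ref{lem-W} gives $\|\tilde X_i\|\le2$ and $\|R_i\|\le\sqrt{2\eta}$. Let $w=i_1\cdots i_h$ with $h\le q$, and let $\psi,\psi'\in\cK_{\le p-q}$ be unit vectors. Iterating \eqref{eq-intertwine}, we get
\begin{align}\label{eq-telescope}
 s_wW\psi-W\tilde X_w\psi=\sum_{b=1}^hs_{i_1}\cdots s_{i_{b-1}}R_{i_b}\tilde X_{i_{b+1}}\cdots\tilde X_{i_h}\psi .
\end{align}
In particular, $s_wW\psi$ is within distance $h2^{h-1}\sqrt{2\eta}$ of the range of $W$.

We apply this last fact to $s_{i_{b-1}}\cdots s_{i_1}W\psi'$. Since $W^*R_{i_b}=0$, the inner product of $W\psi'$ with the $b$-th term of \eqref{eq-telescope} has modulus at most $(b-1)2^{b-2}\cdot2\eta\cdot2^{h-b}$. Moreover, $\|(X_w-\tilde X_w)\psi\|\le(r^{-h}-1)2^h\le h\eta(1+\eta)^h2^h$. Hence
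\begin{align*}
 \big|\langle\psi',X_w\psi\rangle-\langle W\psi',s_wW\psi\rangle\big|\le\Big(\frac{h^2}4+h\Big)2^h(1+\eta)^h\eta\le(4+4\eta)^h\eta .
\end{align*}
The coefficients $A_w$ commute with $W$. Summing over $w$, we obtain for unit vectors $\psi\in\cK_{\le p-q}$,
\begin{align*}
 \big|\langle\psi,P(\bX)\psi\rangle-\langle W\psi,P(\bs)W\psi\rangle\big|\le(4+4\eta)^q\,|P|\,\eta .
\end{align*}
The choice $p=q(j+1)$ gives \eqref{eq-R}. For \eqref{ineq-trace}, take $p=q$, recall that $W\xi=e_\emptyset\otimes\xi$ on $\cK_0$, and average over an orthonormal basis of $\cK_0$.
\end{proof}

To prove Theorem \ref{Thm-2}, replace $P$ by $\left(\begin{smallmatrix}0&P\\P^*&0\end{smallmatrix}\right)$. This preserves the two norms, doubles $d$, and at most doubles $|P|$. Take $j$ and $\theta$ as in \eqref{eq-choice}, so that $\eta_{q(j+1)}\le4q\delta\le4q$. By Lemmas \ref{lem-cheb} and \ref{lem-poly},
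\begin{align*}
 \|P(\bX)\|\le\big(\|P(\bs)\|+C_q|P|\delta\big)(1+4\delta)
\end{align*}
outside an event of probability at most $8d\cN e^{-4L}\le e^{-t^2}$. Since $\|P(\bs)\|\le2^q|P|$ and $\delta\le1$, the theorem follows. \qed

\section{Proof of Theorem \ref{Thm-3}}\label{sec:proof3}

We discard the sites that lie in no support, which changes neither norms nor normalized traces. We use the standard facts that $\bP(\|G_\gamma\|>3)\le Ce^{-cD}$ and that each moment of $\|G_\gamma\|$ is bounded uniformly in the dimension.

\medskip
{\bf Step 1.} We prove necessity. Uniform integrability shows that (iii) implies (ii). Assume (ii). In Wick's formula, every pairing makes a non-negative contribution to the expected trace of a monomial. If $J_i\cap J_j\ne\emptyset$, the crossing pairing in $X_iX_jX_iX_j$ contributes $N_{J_i\cap J_j}^{-2}$. Therefore, also for $i=j$,
\begin{align*}
 \bE\,\tr(X_iX_jX_iX_j)-\tau(s_is_js_is_j)\ge N_{J_i\cap J_j}^{-2}.
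\end{align*}

Now let $i\ne j$ and $\gamma(i)=\gamma(j)$. In $\bE X_iX_j$, the legs with $J_i(l)=J_j(l)$ contribute the identity. What remains is
\begin{align*}
 N_{i,j}^{-1}\sum_{y,z}(E_{yz}\,\tilde\otimes_{J_i'}I)(E_{zy}\,\tilde\otimes_{J_j'}I),
\end{align*}
where $J_i'$ and $J_j'$ list the sites of the other legs. Keeping only the term with $y=z=(1,\dots,1)$ gives $\bE\,\tr X_iX_j\ge N_{i,j}^{-3}$, whereas $\tau(s_is_j)=0$. Hence (ii) implies (i).

\medskip
{\bf Step 2.} From now on we assume (i), so that $D\ge n\to\infty$. We treat the traces and the lower bound. On the set $\{\max_\gamma\|G_\gamma\|\le3\}$, the quantities $\tr P(\bX)$ and $\|P(\bX)\|$ are $C_PD^{-1/2}$-Lipschitz functions of the underlying standard real Gaussian variables. We extend them to Lipschitz functions on the whole space and apply Gaussian concentration. For each $\epsilon>0$, each of them is then within $\epsilon$ of a deterministic number, outside an event of probability at most $Ce^{-c_{P,\epsilon}D}$.

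By \eqref{ineq-trace} and uniform integrability, the traces converge in probability. By the Borel--Cantelli lemma, convergence in probability of traces or norms implies almost sure convergence when $D/\ln N\to\infty$.

For the norms, we may assume that $P$ is self-adjoint, of degree at most $q$. Put $Y=P(\bX)$. For fixed $j$, we have $\|Y\|\ge(\tr Y^{2j})^{1/2j}\to\|P(\bs)\|_{2j}$ in probability. By Lemma \ref{lem-haagerup}, $\|P(\bs)\|_{2j}\to\|P(\bs)\|$ as $j\to\infty$. This proves the lower bound.

\medskip
{\bf Step 3.} We prove the upper bound. Theorem \ref{Thm-2} is not enough, since $\ln\cN$ may exceed $D$. We therefore lower the order of the moments one scale at a time.

It suffices to argue along a further subsequence of any given subsequence. So we may assume that each $N_a$ is constant or diverges, and that $\ln\ln N_a/\ln\ln N_{a'}$ has a limit in $[0,\infty]$ for any two divergent sites. Put two divergent sites in the same class if this limit is finite and positive. List the classes $S_1,\dots,S_K$ in decreasing order of growth, and set
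\begin{align*}
 \Sigma_v=S_1\cup\dots\cup S_v,\qquad\Lambda_v=\max_{a\in S_v}\ln N_a,\qquad j_v=\lceil\Lambda_v^2\rceil .
\end{align*}
There is $c>0$ such that, for large $N$,
\begin{align}\label{eq-scales}
 \min_{a\in\Sigma_v}\ln N_a\ge\Lambda_v^c\quad(v\le K),\qquad\Lambda_{v+1}=\Lambda_v^{o(1)}\quad(v<K).
\end{align}
All the sites on which a given leg is placed have the same dimension. Hence it makes sense to say that a leg lies in $\Sigma_v$.

Let $\bE_v$ denote integration over the matrices $G_\gamma$ that have a leg in $\Sigma_v$, the others being frozen. Thus $\bE_0$ is no integration, and $\bE_K=\bE$ because $D\to\infty$. Put
\begin{align*}
 \Phi_v(j)=(\bE_v\,\tr Y^{2j})^{1/2j}.
\end{align*}
Write $Z\preceq Z'$ if $\bP(Z>(1+\epsilon)Z'+\epsilon)\to0$ for all $\epsilon>0$. This relation is transitive, so it is enough to prove that
\begin{align}\label{eq-chain-of-bounds}
 \|Y\|\preceq\Phi_0(j_1)\preceq\Phi_1(j_1)\preceq\Phi_1(j_2)\preceq\Phi_2(j_2)\preceq\dots\preceq\Phi_K(j_K)\preceq\|P(\bs)\| .
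\end{align}

The first relation holds because $\|Y\|\le(d\cN)^{1/2j_1}\Phi_0(j_1)$ and $\ln(d\cN)=O(\Lambda_1)$. The conditional Markov inequality gives
\begin{align*}
 \bP\big(\Phi_{v-1}(j_v)>(1+\epsilon)\Phi_v(j_v)\big)\le(1+\epsilon)^{-2j_v}\to0 .
\end{align*}
By (i), every overlap or displacement dimension involves a divergent site. Hence $\ln n\ge\Lambda_K^c$ and $\eta_{q(j_K+1)}\to0$. The last relation in \eqref{eq-chain-of-bounds} then follows from Lemmas \ref{lem-cheb} and \ref{lem-poly}.

It remains to show that $\Phi_v(j_v)\preceq\Phi_v(j_{v+1})$ for $v<K$. We regard the sites outside $\Sigma_v$ as part of the coefficients. Their total dimension $M$ satisfies $\ln M=O(\Lambda_{v+1})$. Suppose that $G_\gamma$ has a leg in $\Sigma_v$, and let $M_\gamma\le M$ be the total dimension of its legs outside $\Sigma_v$. Expanding in a Hilbert--Schmidt orthonormal basis $(H_b)$ of self-adjoint matrices on the latter legs, we get
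\begin{align*}
 G_\gamma=M_\gamma^{-1/2}\sum_{b=1}^{M_\gamma^2}H_b\otimes G_{\gamma,b},
\end{align*}
where the $G_{\gamma,b}$ are independent normalized GUE matrices on the legs in $\Sigma_v$.

Place each $G_{\gamma(i),b}$ on the subtuple of $J_i$ lying in $\Sigma_v$, and identify terms that coincide. This defines a model $\bX'$ on $\Sigma_v$ of the kind studied in this paper. Let $\bs'$ be its $\eps$-free family. The model has at most $k$ distinct supports and uses each matrix at most $k$ times. By \eqref{eq-scales}, its parameters \eqref{def-eta} satisfy
\begin{align}\label{ineq-eta-prime}
 \eta'_\nu\le k\nu\exp(-\Lambda_v^c/2).
\end{align}

With probability tending to one, all frozen matrices have norm at most $3$. On this event, $Y=P'(\bX')$, where $P'$ is self-adjoint of degree at most $q$, has coefficients of size $dM$ depending only on the frozen matrices, and satisfies
\begin{align*}
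 |P'|\le(3M^2)^q|P|=e^{O(\Lambda_{v+1})}.
\end{align*}
The following three estimates are uniform on this event. First, Lemmas \ref{lem-cheb} and \ref{lem-poly}, with \eqref{eq-scales} and \eqref{ineq-eta-prime}, give
\begin{align*}
 \Phi_v(j_v)\le\|P'(\bs')\|+8^q|P'|\,\eta'_{q(j_v+1)}=\|P'(\bs')\|+o(1).
\end{align*}
Second, put $j=j_{v+1}$. Since $\ln(dM)=o(j)$, Lemma \ref{lem-haagerup} gives
\begin{align*}
 \|P'(\bs')\|\le(1+o(1))\,\|P'(\bs')\|_{2j}.
\end{align*}
Third, we apply \eqref{ineq-trace} to $(P')^{2j}$, for which $|(P')^{2j}|\le|P'|^{2j}$, and take $2j$-th roots. This gives
\begin{align*}
 \|P'(\bs')\|_{2j}\le\Phi_v(j)+8^q|P'|\,(\eta'_{2qj})^{1/2j}.
\end{align*}
The logarithm of the last term is at most $O(\Lambda_{v+1})-\Lambda_v^c/(4j)$, which tends to $-\infty$ by \eqref{eq-scales}. Combining the three estimates proves \eqref{eq-chain-of-bounds}, and hence (iii).

\medskip
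{\bf Step 4.} Finally, let $\rho=1$ and allow $m$ and the supports to vary. Merge all sites that belong to exactly the same supports. By independence and unitary invariance, the order of the legs is irrelevant. We thus obtain a model with the same law, the same $n$ and $D$, and at most $2^k$ sites. Only finitely many patterns can occur, so the pattern is constant along a further subsequence of any subsequence, and Step 3 applies. Steps 1 and 2 do not depend on $m$. \qed

\section{Open questions and perspectives}\label{sec:open}

We have compared tensor GUE models with $\eps$-free semicircular families for arbitrary supports, dimensions and repetitions. Three questions remain.

(1) Does Theorem \ref{Thm-1} hold with $\beta=1$ when matrices are repeated? The loss comes from the cycles with two left indices in Lemma \ref{lem-words}, and we do not know whether it is visible in the spectrum.

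(2) Can the exponent in \eqref{ineq-spectrum} be improved? By \eqref{ineq-gap}, the error is already $O(\delta\|X_\eps\|)$ at the edges of a gap whose length is comparable to $\|X_\eps\|$. Only narrow gaps are at issue.

(3) For interactions of bounded degree, can $\ln\cN$ and $k$ be replaced by local quantities in \eqref{ineq-norm}? Such a bound would be uniform in the length of the chain \eqref{eq-chain}, whereas Corollary \ref{Coro-2} is informative only for $k=o(N^{1/4})$.

\end{document}
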